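\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\iin}[1]{\llbracket #1 \rrbracket}

\title{Limits of sum of squares generalizations for conic sets}
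\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{sum of squares generalization} of a convex cone $K$ is a cone of $K$-valued polynomials that contains every sum of squares multiple of a point of $K$.
The known generalizations of the positive semidefinite, second order and $\ell_1$-norm cones have self-concordant barriers with parameter $L\nu$, where $\nu$ is the parameter for $K$ and $L$ is the parameter for scalar sums of squares.
We show that this rule fails for general conic sets, however the generalization and its barrier are chosen.
For every $a>0$ we give a fixed semialgebraic cone for which the parameter must be at least $L(\log n)^a$ when the number $n$ of variables is large.
For cones of growing dimension $m$ the loss can be as large as $m^a n^{\varepsilon}$, with $\varepsilon>0$ depending only on $a$.
The proof combines a Besicovitch set with a nonnegative polynomial that is not a sum of squares.
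We also show that a membership check for a generalization can require $\exp(\Omega(\sqrt n))$ calls to the barrier oracles of $K$.
\end{abstract}

\section{Introduction}

Papp and Y{\i}ld{\i}z \cite{PY} showed that an interior point algorithm can optimize over \emph{sum of squares} (\emph{SOS}) polynomials directly, using a barrier whose parameter is the dimension $L$ of the space of polynomials being squared.
Kapelevich, Coey and Vielma \cite{KCV} extended this approach to polynomials with values in the positive semidefinite (PSD), second order or $\ell_1$-norm cone.
Their three barriers are derived case by case, but they follow one rule: a barrier with parameter $\nu$ for the cone becomes a barrier with parameter $L\nu$ for its polynomial version.
Solvers such as Hypatia \cite{Hypatia} accept any cone for which a few oracles are available.
One would therefore like the same rule for every conic set, together with a construction that uses only these oracles.
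We prove that both are impossible.

Our main result concerns the barrier parameter.
Let $K$ be the cone of nonnegative polynomials of degree at most $34$ in $7$ variables.
We show that no SOS generalization of this fixed cone has a barrier with parameter $\mathcal O(L)$ as the number $n$ of variables in the generalization grows (Theorem~\ref{thm:main}).
Related cones give a loss of any prescribed power of $\log n$.
If the dimension $m$ of the cone may grow, they rule out every bound of the form $L\,m^{\mathcal O(1)}n^{o(1)}$ (Corollary~\ref{cor:main}).
These bounds hold in every degree, and they apply to extended formulations and to barriers that are not efficiently computable.

The closest earlier result is Scheiderer's theorem that cones of nonnegative polynomials generally have no semidefinite representation \cite{Scheiderer}.
That theorem excludes one way of building an SOS generalization, but it does not bound the parameter.
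For example, the exponential cone has no semidefinite representation, and it does obey the rule $L\nu$.
To our knowledge, no superlinear lower bound valid for all generalizations of a fixed cone was previously known.

Our second result concerns oracles.
Suppose $K\subset\R^{1+n}$ is given by a membership check and the derivatives of a barrier.
We show that testing a single quadratic polynomial for membership in any SOS generalization of $K$ can take $\exp(\Omega(\sqrt n))$ oracle calls (Theorem~\ref{thm:oracle}).

The rest of this section recalls a lower bound on barrier parameters.
Section~\ref{sec:def} defines SOS generalizations and compares the known bounds.
Section~\ref{sec:reduction} reduces the main result to finding a certain low rank matrix, and Section~\ref{sec:construction} constructs this matrix.
Section~\ref{sec:oracles} treats oracles, and Section~\ref{sec:conclusions} discusses what remains open.

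We write $\iin{a..b}$ for $[a,b]\cap\Z$, $\bbS^r_+$ for the $r\times r$ PSD matrices, and $\circ$ for the entrywise product of matrices.
A cone is \emph{proper} if it is closed, convex, pointed and full dimensional, and $K^\ast$ is the dual of $K$.
As in \cite{KCV}, $\R[\vv x]_{n,d}$ is the space of polynomials of degree at most $d$ in $n$ variables, $L=\binom{n+d}{n}$ and $U=\binom{n+2d}{n}$.
The Fourier transform is $\hat g(\bkappa)=\int g(\bxi)e^{-\ii\bkappa^\top\bxi}\,d\bxi$.
The letter $C$ denotes a positive absolute constant that may change between occurrences.

\subsection{Barrier parameters and slack matrices}

For a proper cone $K$, let $\nu(K)$ be the infimum of the parameters of its \emph{logarithmically homogeneous self-concordant barriers} (LHSCBs) \cite[Section 2.3]{NN}.
Standard interior point iteration bounds are proportional to the square root of this parameter.
Conjugation gives $\nu(K)=\nu(K^\ast)$, and Hildebrand \cite{Hildebrand} showed that $\nu(K)\le\dim K$.

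A \emph{slack matrix} of $K$ is a square matrix with entries $\langle\vv a_i,\vv k_j\rangle$, where $\vv a_i\in K^\ast$ and $\vv k_j\in K$.
For a nonnegative square matrix $\vv M$, define:
\begin{equation}
\tau(\vv M)=\sum_i\frac{M_{i,i}}{\sum_j M_{i,j}},
\end{equation}
where a zero row contributes zero.
The function $\tau$ is lower semicontinuous, additive under direct sums and multiplicative under Kronecker products.
The following is a form of Nesterov's lower bound \cite[Theorem 5.4.1]{Nesterov}.

\begin{lemma}\label{lem:nesterov}
If $\vv M$ is a limit of slack matrices of a proper cone $K$, then $\tau(\vv M)\le\nu(K)$.
\end{lemma}

\begin{proof}
By lower semicontinuity we may assume $M_{i,j}=\langle\vv a_i,\vv k_j\rangle$.
Let $F$ be an LHSCB with parameter $\nu$, let $\vv k_0\in\intr K$, and put $\vv s=\varepsilon\vv k_0+\sum_j\vv k_j$ with $\varepsilon>0$.
Let $\|\cdot\|_{\vv s}$ be the norm defined by $\nabla^2F(\vv s)$.
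The unit ball of this norm centered at $\vv s$ lies in $K$, so $M_{i,i}\le\langle\vv a_i,\vv s\rangle\|\vv k_i\|_{\vv s}$.
Every $\vv k\in K$ satisfies $\|\vv k\|_{\vv s}\le-\langle\nabla F(\vv s),\vv k\rangle$ \cite[Section 2.3]{NN}.
Summing over the nonzero rows gives $\sum_i M_{i,i}/\langle\vv a_i,\vv s\rangle\le-\langle\nabla F(\vv s),\vv s\rangle=\nu$.
Now let $\varepsilon\to0$.
\end{proof}

Bounds obtained from Lemma~\ref{lem:nesterov} also apply to extended formulations.
Indeed, suppose $K$ is a linear image of $D\cap E$, where $D$ is a proper cone and $E$ is a subspace.
Since $(D\cap E)^\ast=\cl(D^\ast+E^\perp)$, every slack matrix of $K$ is a limit of slack matrices of $D$.

\section{Polynomial generalizations for arbitrary conic sets}\label{sec:def}

Let $K\subset\R^m$ be a proper cone and let $n,d\ge1$.
Consider the two cones:
\begin{align}
K_{\min}&=\bigl\{\textstyle\sum_j p_j(\vv x)^2\,\vv k_j:\ p_j\in\R[\vv x]_{n,d},\ \vv k_j\in K\bigr\},\\
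K_{\max}&=\bigl\{\vv q\in\R[\vv x]_{n,2d}^m:\ \vv q(\vv x)\in K\ \ \forall\vv x\in\R^n\bigr\}.
\end{align}
We call a closed convex cone $\G$ an \emph{SOS generalization} of $K$ if:
\begin{equation}\label{eq:sandwich}
K_{\min}\subseteq\G\subseteq K_{\max}.
\end{equation}
The second inclusion says that $\G$ certifies pointwise membership in $K$.
The first says that $\G$ accepts the product of a square and a point of $K$.
Every such $\G$ is a proper cone of dimension $Um$.
We impose no other condition, and $\G$ may be chosen separately for each $n$ and $d$.

The three cones of Kapelevich et al.\ \cite{KCV} satisfy \eqref{eq:sandwich}.
Their SOS-L1 cone equals $K_{\min}$.
Their SOS-PSD and SOS-L2 cones are cones of squares in tensor product algebras, in the sense of Papp and Alizadeh \cite{PA}, and so contain $K_{\min}$.
For the exponential and power cones, Fawzi and Saunderson \cite[Theorem 1.1]{FS} give barriers with parameter $3L$ for $L\times L$ matrix versions.
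Taking these matrices as Gram matrices yields SOS generalizations, by the operator Jensen inequality.

When $d=1$, the cones $K_{\min}$ and $K_{\max}$ are the minimal and maximal tensor products of $\bbS^L_+$ and $K$.
Aubrun et al.\ \cite{ALPP} showed that they differ unless $K$ is simplicial.
In this case the rule $L\nu$ asks for some tensor product on which the barrier parameter is submultiplicative.

Table~\ref{tab:sets} compares the known bounds with ours.
Since $U\le2^nL$, the ratio $\nu(\G)/L$ is bounded when $K$ and $n$ are fixed.
For this reason our lower bounds on the ratio are stated in terms of $n$.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
conic set & parameter for $K$ & parameter for $\G$ & source\\
\midrule
$\bbS^r_+$ & $r$ & $Lr$ & \cite{KCV}\\
second order cone & $2$ & $2L$ & \cite{KCV}\\
$\ell_1$-norm cone in $\R^m$ & $m$ & $Lm$ & \cite{KCV}\\
exponential, power cones & $3$ & $3L$ & from \cite{FS}\\
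any cone in $\R^m$ & at most $m$ & at most $Um$ & \cite{Hildebrand}\\
$K_k$, with $k$ fixed & constant & $\Omega\bigl(L(\log n)^{k/87}\bigr)$ for every $\G$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Barrier parameters of SOS generalizations. The cones $K_k$ are defined in Section~\ref{sec:construction}.}
\label{tab:sets}
\end{table}

\section{Lower bounds from low rank matrices}\label{sec:reduction}

Every SOS generalization contains the elements $p^2\vv k$ with $\vv k\in K$.
Its dual contains the functionals $\vv q\mapsto\langle\vv a,\vv q(\vv x)\rangle$ with $\vv a\in K^\ast$.
These give slack matrices that are common to all generalizations.
To treat every degree at once, we use an elementary substitute for the interpolation theorem of Alexander and Hirschowitz \cite{AH}.

\begin{lemma}\label{lem:jets}
Let $1\le\ell\le n/2$ and $d\ge1$.
There are $B\ge L/(4\ell)$ points $\vv t_1,\dots,\vv t_B\in\R^n$ and sets $I_1,\dots,I_B\subset\iin{1..n}$ of size $\ell$ such that the functionals $p(\vv t_u)$ and $\partial_ip(\vv t_u)$, for $u\in\iin{1..B}$ and $i\in I_u$, are linearly independent on $\R[\vv x]_{n,d}$.
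\end{lemma}

\begin{proof}
Take an independent family of this form with $B\ge0$ maximal, and let $E$ be its common kernel.
It suffices to show that $\dim E\le L/2$, since then $B(\ell+1)\ge L/2$.

Fix a monomial order.
The nonzero elements of $E$ have exactly $\dim E$ distinct leading exponents.
If these lie in an affine subspace of dimension $\ell-1$, then some $\ell-1$ coordinates distinguish them, and:
\[
\dim E\le\binom{\ell-1+d}{d}=L\prod_{j\in\iin{1..d}}\frac{\ell-1+j}{n+j}\le\frac L2 .
\]
Otherwise there are $p_0,\dots,p_\ell\in E$ with leading coefficient one and affinely independent leading exponents $\bgamma_0,\dots,\bgamma_\ell$.
Choose $I$ of size $\ell$ so that the matrix with rows $(1,(\gamma_{j,i})_{i\in I})$ is nonsingular.
Its determinant is the coefficient of $\vv x^{\bgamma_0+\dots+\bgamma_\ell}$ in the determinant of the matrix with rows $(p_j,(x_i\partial_ip_j)_{i\in I})$.
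The latter determinant is therefore nonzero at some point $\vv t$.
Adding $(\vv t,I)$ to the family contradicts maximality.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\vv S$ be a slack matrix of $K$, and let $\vv V$ be a real matrix of the same size with $1\le\rank\vv V\le n/2$.
Then for every $d\ge1$, every SOS generalization $\G$ of $K$ satisfies:
\begin{equation}\label{eq:ratio}
\nu(\G)\ge\frac L4\cdot\frac{\tau(\vv S\circ\vv V\circ\vv V)}{\rank\vv V}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\rank\vv V$.
Write $S_{i,j}=\langle\vv a_i,\vv k_j\rangle$ and $V_{i,j}=\vv w_i^\top\vv v_j$ with $\vv w_i,\vv v_j\in\R^\ell$.
Apply Lemma~\ref{lem:jets}, and let $\vv E_u\in\R^{n\times\ell}$ consist of the columns of the identity indexed by $I_u$.
There are polynomials $p_{u,j}\in\R[\vv x]_{n,d}$ that vanish at all of $\vv t_1,\dots,\vv t_B$, and for which $\vv E_{u'}^\top\nabla p_{u,j}(\vv t_{u'})$ equals $\vv v_j$ if $u'=u$ and zero otherwise.
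For $\varepsilon>0$, the numbers
\[
\varepsilon^{-2}\,p_{u,j}(\vv t_{u'}+\varepsilon\vv E_{u'}\vv w_i)^2\,\langle\vv a_i,\vv k_j\rangle
\]
form a slack matrix of $\G$ with rows $(u',i)$ and columns $(u,j)$.
As $\varepsilon\to0$, it converges to a direct sum of $B$ copies of $\vv S\circ\vv V\circ\vv V$.
Lemma~\ref{lem:nesterov} gives the result.
\end{proof}

If $\vv S$ is a slack matrix of $\bbS^r_+$, then $\vv S\circ\vv V\circ\vv V$ is a slack matrix of $\bbS^{r\ell}_+$, by taking Kronecker products with $\vv w_i\vv w_i^\top$ and $\vv v_j\vv v_j^\top$.
Hence the last ratio in \eqref{eq:ratio} is at most $r$ whenever $K$ has a semidefinite representation of size $r$.
We show next that this ratio is unbounded for one fixed cone.
In particular, this gives a new proof of Scheiderer's theorem for that cone.

\section{Conic sets with superlinear barrier parameters}\label{sec:construction}

For $k\ge1$, let $K_k$ be the cone of nonnegative polynomials on $(\R^7)^k$ that have degree at most $34$ in each of the $k$ groups of variables.
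It is a proper semialgebraic cone of dimension $\binom{41}{7}^k$.
For $f\in K_1$ and points $\vv z_i\in\R^7$, the matrix with entries $f(\vv z_i-\vv z_j)$ is a slack matrix of $K_1$.
We will choose $\vv V$ to be a convolution in four of the seven coordinates, so that its rank is controlled by a matrix valued function on the Fourier side.

The idea is as follows.
On a small window this function consists of $c\times c$ blocks with equal entries, which reduces the rank by a factor $c$.
We continue the off-diagonal entries far beyond the window, as waves whose frequencies are zeros of $f$.
These entries then contribute almost nothing to the row sums in $\tau$.
The price is that the function may have full rank along the continuation.
We remove this price by using many disjoint windows whose continuations overlap in a set of very small measure.
Fefferman \cite{Fefferman} used the same geometry to show that the ball multiplier is unbounded.

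Throughout this section $c\ge8$ is an integer and $T=4c^{42}$.
We fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

\subsection{A nonnegative polynomial}

Let $b(t)=\sqrt{1+15t^2}$ and $\pi_0(t)=t^4(t^2-1)^4$.
Let $H$ be the polynomial of degree at most $11$ that matches the value and first three derivatives of $b$ at $-1$, $0$ and $1$.
The quotient $(b-H)/\pi_0$ extends continuously to $\R$ and tends to zero at infinity, so its absolute value is bounded by a constant $\Gamma$.
The polynomial $A=H-\Gamma\pi_0$ has degree at most $12$ and satisfies $0\le b-A\le2\Gamma\pi_0$.
Define:
\begin{equation}\label{eq:R}
R(s,t)=1-2s^2A(t)+s^4(1+15t^2)=\bigl(1-s^2b(t)\bigr)^2+2s^2\bigl(b(t)-A(t)\bigr).
\end{equation}
This variant of the Motzkin polynomial is nonnegative and has degree at most $14$.
It vanishes on the set $Z$ of six points $(\pm\tfrac12,\pm1)$, $(\pm1,0)$.

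These zeros are degenerate.
For $\vv u\in Z$, let $\mu_{\vv u}\in\{0,\pm15/64\}$ be the ratio of the $t$-derivative of $1-s^2b(t)$ at $\vv u$ to its $s$-derivative.
Then for all $\sigma_1,\sigma_2\in\R$:
\begin{equation}\label{eq:zeros}
R\bigl(\vv u+(\sigma_1-\mu_{\vv u}\sigma_2,\sigma_2)\bigr)\le C(\sigma_1^2+\sigma_2^4)(1+|\sigma_1|+|\sigma_2|)^{14}.
\end{equation}
For $|\sigma_1|,|\sigma_2|\le1$ this follows from Taylor's theorem and the second expression in \eqref{eq:R}.
Elsewhere it follows from the degree bound.

As in Hilbert's construction of nonnegative polynomials that are not SOS (see \cite{Reznick}), we use a linear relation among the zeros.
It is encoded by:
\begin{equation}
W(\bbeta)=4\cos(\beta_1/2)\cos\beta_2-\cos\beta_1=\sum_{\vv u\in Z}\lambda_{\vv u}e^{\ii\vv u^\top\bbeta},\qquad\lambda_{\vv u}\in\{1,-\tfrac12\}.
\end{equation}
The function $W$ is even in each variable, and the coefficient of $\beta_1^2$ in its Taylor series is zero.
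Hence there are entire functions $W_1,W_2$ with:
\begin{equation}\label{eq:taylor}
W(\bbeta)-W(0,\beta_2)=\beta_1^2\beta_2^2\,W_1(\bbeta)+\beta_1^4\,W_2(\bbeta).
\end{equation}

\begin{lemma}\label{lem:waves}
For each integer $\alpha$ with $0<|\alpha|<c$ there is a smooth function $g_\alpha:\R^2\to\mathbb C$ that vanishes outside $[-T,T]^2$, has all derivatives of order at most $10$ bounded by $C$, and satisfies:
\begin{gather}
g_\alpha(\bbeta)=4\cos(\beta_2/c)-1\qquad\forall\bbeta\in[-1,1]^2,\label{eq:window}\\
\int_{\R^2}R(c^5\alpha^7\kappa_1,c\kappa_2)\,|\hat g_\alpha(\bkappa)|^2\,d\bkappa\le C/c^2.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Put $\rho_1=c^{-5}|\alpha|^{-7}$, $\rho_2=1/c$, $\vv D=\Diag(\rho_1,\rho_2)$ and $\Theta=\rho_1^{-1}\rho_2^{-3}$.
Then $c^{-12}\le\rho_1\le\rho_2^5$ and $2\le\Theta\le c^{15}$.
Define:
\begin{align*}
w_{\vv u}(\bbeta)&=e^{\ii\vv u^\top\bbeta}\,\chi(\beta_1/\Theta^2)\,\chi\bigl((\beta_2-\mu_{\vv u}\beta_1)/\Theta\bigr),\\
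v(\bbeta)&=\bigl(W(\vv D\bbeta)-W(0,\rho_2\beta_2)\bigr)\chi(\beta_1)\chi(\beta_2),\\
g_\alpha(\bbeta)&=\textstyle\sum_{\vv u\in Z}\lambda_{\vv u}w_{\vv u}(\vv D\bbeta)-v(\bbeta).
\end{align*}
All the cutoffs in $g_\alpha$ equal one on $[-1,1]^2$, which gives \eqref{eq:window}.
Each $w_{\vv u}$ vanishes outside $[-4\Theta^2,4\Theta^2]^2$ and $4\Theta^2/\rho_1\le T$, which gives the support condition.
The derivative bounds hold because $\rho_1,\rho_2,\Theta^{-1}\le1$.

Since $R$ is even in $s$, the integral in \eqref{eq:energy} is $\mathcal E(g_\alpha)$, where $\mathcal E(g)=\int R(\vv D^{-1}\bkappa)|\hat g(\bkappa)|^2d\bkappa$.
The square root of $\mathcal E$ is a seminorm, so we may bound the seven terms of $g_\alpha$ separately.

The value of $\hat w_{\vv u}$ at $\vv u+(\sigma_1-\mu_{\vv u}\sigma_2,\sigma_2)$ is $\Theta^3\hat\chi(\Theta^2\sigma_1)\hat\chi(\Theta\sigma_2)$.
By \eqref{eq:zeros} and the rapid decay of $\hat\chi$, we get $\int R|\hat w_{\vv u}|^2\le C\Theta^6\Theta^{-3}\Theta^{-4}=C/\Theta$.
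A change of variables gives:
\[
\mathcal E\bigl(w_{\vv u}(\vv D\,\cdot)\bigr)=(\rho_1\rho_2)^{-1}\int R|\hat w_{\vv u}|^2\le C\rho_2^2 .
\]
By \eqref{eq:taylor} and $\rho_1\le\rho_2$, the derivatives of $(\rho_1\rho_2)^{-2}v$ of order at most $10$ are bounded by $C$.
As $v$ is supported in $[-2,2]^2$, it follows that $|\hat v(\bkappa)|\le C(\rho_1\rho_2)^2(1+\|\bkappa\|)^{-10}$.
The first expression in \eqref{eq:R} and $\rho_1\le\rho_2^5$ give:
\[
R(\vv D^{-1}\bkappa)\le C\bigl(1+\rho_1^{-2}\rho_2^{-12}+\rho_1^{-4}\rho_2^{-2}\bigr)(1+\|\bkappa\|)^{14}\le C\rho_1^{-4}\rho_2^{-2}(1+\|\bkappa\|)^{14}.
\]
Therefore $\mathcal E(v)\le C\rho_2^2$ as well.
\end{proof}

Note that Lemma~\ref{lem:waves} would fail for large $c$ if $R$ were SOS.
By Plancherel's theorem, the integral in \eqref{eq:energy} would then be the integral of a sum of squared differential expressions in $g_\alpha$.
Since $R(0,t)=1$, the square $[-1,1]^2$ alone would contribute at least one.

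We now define the element of $K_1$ that we need.
For $\vv z\in\R^7$, put $\zeta_1=z_1z_4+z_2z_6$ and $\zeta_2=z_1z_5+z_3z_7$, and let:
\begin{equation}\label{eq:f}
f(\vv z)=R(z_1^6\zeta_1,\zeta_2/z_1)=1-2\zeta_1^2z_1^{12}A(\zeta_2/z_1)+\zeta_1^4z_1^{22}(z_1^2+15\zeta_2^2).
\end{equation}
This is a polynomial of degree $34$.
It is nonnegative for $z_1\ne0$, and hence everywhere.
It equals one when $z_1=z_2=z_3=0$.

\subsection{A Besicovitch set}

The lines below are a projective image of the classical Perron--Schoenberg construction, in the binary form used by Keich \cite{Keich}.
Let $r=42c^3T^2$, $\delta=2^{-r}/c$ and $Q=r2^r$, and note that $r\le Cc^{87}$.

\begin{lemma}\label{lem:tubes}
There are affine functions $\eta_{\vv e}(\beta)=\eta_{\vv e}(0)+\theta_{\vv e}\beta$, indexed by $\vv e\in\{0,1\}^r$, with $|\eta_{\vv e}(0)|,|\theta_{\vv e}|\le4c$ and $Q\theta_{\vv e}\in\Z$, such that the tubes
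\[
\{(\beta,\eta):|\beta|\le T,\ |\eta-\eta_{\vv e}(\beta)|<\delta/2\}
\]
have the following properties.
\begin{enumerate}
\item[(a)] They are pairwise disjoint in the strip $|\beta|\le1-1/c$.
\item[(b)] The part of their union with $|\beta|\ge1-2/c$ has area at most $7/c^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=3c/r$ and $u_i=(r-i)\Delta$ for $i\in\iin{0..r}$.
Define:
\[
l_i(\beta)=1+\beta+u_i(1-\beta),\qquad\eta_{\vv e}(\beta)=\sum_{i\in\iin{1..r}}e_i2^{-i}l_i(\beta).
\]
The claims about the coefficients are immediate.
If $|\beta|\le1-1/c$, then $l_1(\beta)\ge\dots\ge l_r(\beta)\ge1/c$.
If $\vv e$ and $\vv e'$ first differ in position $i$, then:
\[
|\eta_{\vv e}(\beta)-\eta_{\vv e'}(\beta)|\ge\Bigl(2^{-i}-\sum_{j\in\iin{i+1..r}}2^{-j}\Bigr)l_i(\beta)\ge\delta .
\]
This proves (a).

Now suppose $1+1/c\le|\beta|\le T$ and put $u=(\beta+1)/(\beta-1)$.
Then $1/(3c)\le u\le3c$ and $l_i(\beta)=(1-\beta)(u_i-u)$.
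Choose $j\in\iin{1..r}$ with $u_j\le u\le u_{j-1}$.
For $i\ge j$ we have $|l_i(\beta)|\le2T\Delta(i-j+1)$, so $\sum_{i\ge j}2^{-i}|l_i(\beta)|\le8T\Delta2^{-j}$.
Thus the tubes that share their first $j-1$ digits meet the vertical line at $\beta$ within an interval of length $8T\Delta2^{-j}+\delta$.
The whole section at $\beta$ has measure at most $4T\Delta+2^{j-1}\delta$.
Since $r-j+1=u_{j-1}/\Delta\ge1/(3c\Delta)$, we also have:
\[
2^{j-1}\delta=2^{-(r-j+1)}/c\le3\Delta .
\]
These sections therefore contribute area at most $2T\cdot7T\Delta=1/c^2$.
The remaining values $1-2/c\le|\beta|\le1+1/c$ form a set of measure $6/c$, and every section has measure at most $2^r\delta=1/c$.
This proves (b).
\end{proof}

\subsection{The low rank matrix}

\begin{lemma}\label{lem:matrix}
There is an absolute constant $C_0\ge1$ such that for every integer $c\ge8$ there are a slack matrix $\vv S$ of $K_1$ and a real matrix $\vv V$ with:
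\[
1\le\rank\vv V\le\exp(C_0c^{87}),\qquad\tau(\vv S\circ\vv V\circ\vv V)\ge(c/C_0)\rank\vv V .
\]
\end{lemma}

\begin{proof}
\emph{Functions on products of tubes.}
Let $\chi_0(\beta)=\chi(\max\{0,c|\beta|-c+3\})$ and define:
\[
g_0(\bbeta)=(4\cos(\beta_2/c)-1)\chi_0(\beta_1)\chi_0(\beta_2).
\]
Then $g_0$ vanishes when $\|\bbeta\|_\infty\ge1-1/c$, and it agrees with every $g_\alpha$ when $\|\bbeta\|_\infty\le1-2/c$.
Also $0\le g_0\le3$ and $1\le\int g_0\le12$.
For each slope $\theta$ occurring in Lemma~\ref{lem:tubes}, let:
\[
\phi_\theta(\eta)=\sum_{\vv e:\,\theta_{\vv e}=\theta}\chi\bigl(5(\eta-\eta_{\vv e}(0))/\delta\bigr).
\]
Then $2/(5c)\le\sum_\theta\int\phi_\theta\le1/c$, and $0\le\phi_\theta\le1$ by Lemma~\ref{lem:tubes}(a).
For $|\alpha|<c$, a pair of slopes $\btheta=(\theta_1,\theta_2)$ and $\bxi=(\beta_1,\beta_2,\eta_1,\eta_2)\in\R^4$, define:
\[
h_{\alpha,\btheta}(\bxi)=g_\alpha(\bbeta)\,\phi_{\theta_1}(\eta_1-\theta_1\beta_1)\,\phi_{\theta_2}(\eta_2-\theta_2\beta_2),\qquad h_0=\sum_{\btheta}h_{0,\btheta}.
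\]
Lemma~\ref{lem:tubes}(a) gives $0\le h_0\le3$.
Since $\int h_0=(\int g_0)(\sum_\theta\int\phi_\theta)^2$, we have $\int h_0\ge1/(7c^2)$ and $\int h_0^2\le36/c^2$.
For $\alpha\ne0$, put:
\[
R_{\alpha,\btheta}(\bkappa)=R\bigl(c^5\alpha^7(\kappa_1+\theta_1\kappa_3),\,c(\kappa_2+\theta_2\kappa_4)\bigr).
\]
We have $\hat h_{\alpha,\btheta}(\bkappa)=\hat g_\alpha(\kappa_1+\theta_1\kappa_3,\kappa_2+\theta_2\kappa_4)\hat\phi_{\theta_1}(\kappa_3)\hat\phi_{\theta_2}(\kappa_4)$.
By \eqref{eq:energy} and Plancherel's theorem, $\int R_{\alpha,\btheta}|\hat h_{\alpha,\btheta}|^2\le Cc^{-2}\int\phi_{\theta_1}^2\int\phi_{\theta_2}^2$.
The sum of these integrals over $\alpha\ne0$ and $\btheta$ is at most $C/c^3$.
Hence:
\begin{equation}\label{eq:continuous}
\hat h_0(\vv 0)\ge\frac1{7c^2},\qquad\int_{\R^4}\Bigl(|\hat h_0|^2+\sum_{\alpha\ne0,\btheta}R_{\alpha,\btheta}|\hat h_{\alpha,\btheta}|^2\Bigr)\le\frac C{c^2}.
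\end{equation}

\emph{Discretization.}
All these functions are supported in $(-P/2,P/2)^4$, where $P=20cT$.
For an even integer $N$, define:
\[
\Xi=\tfrac PN\Z^4,\qquad
\Lambda=\bigl\{\bkappa\in\tfrac{2\pi}P\Z^4:\|\bkappa\|_\infty<\tfrac{\pi N}P\bigr\},\qquad
\tilde h(\bkappa)=\bigl(\tfrac PN\bigr)^4\sum_{\bxi\in\Xi}h(\bxi)e^{-\ii\bkappa^\top\bxi}.
\]
Let $h$ be one of the functions above and let $w$ be a polynomial.
Parseval's identity on the cube and on $\R^4$ gives:
\begin{equation}\label{eq:parseval}
\sum_{\bkappa\in(2\pi/P)\Z^4}w(\bkappa)|\hat h(\bkappa)|^2=P^4\int\bar h\;w(-\ii\nabla)h=\Bigl(\frac P{2\pi}\Bigr)^4\int w|\hat h|^2 .
\end{equation}
The derivatives of $h$ of order at most $10$ are bounded by $e^{Cr}$, so $|\hat h(\bkappa)|\le e^{Cr}(1+\|\bkappa\|)^{-10}$.
By Poisson summation, $\tilde h(\bkappa)=\sum_{\vv l\in\Z^4}\hat h(\bkappa+2\pi N\vv l/P)$.
Thus $|\tilde h-\hat h|\le e^{Cr}N^{-10}$ on $\Lambda$.
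The set $\Lambda$ has at most $N^4$ points, and on it $0\le R_{\alpha,\btheta}\le e^{Cr}N^{14}$.
There are at most $2c4^r$ pairs $(\alpha,\btheta)$, so the total weighted squared error on $\Lambda$ is at most $e^{Cr}N^{-2}$.

We take $N=2\lceil e^{C_1r}\rceil$ for a sufficiently large absolute constant $C_1$.
Then $N>8c^2Q$, and \eqref{eq:continuous} and \eqref{eq:parseval} imply:
\begin{equation}\label{eq:discrete}
\tilde h_0(\vv 0)\ge\frac1{8c^2},\qquad\sum_{\bkappa\in\Lambda}\Bigl(|\tilde h_0(\bkappa)|^2+\sum_{\alpha\ne0,\btheta}R_{\alpha,\btheta}(\bkappa)|\tilde h_{\alpha,\btheta}(\bkappa)|^2\Bigr)\le\frac{CP^4}{c^2}.
\end{equation}

\emph{The matrices.}
Let $Y=\iin{1..c}\times\iin{1..N}^2$, with elements $\vv y=(y_0,y_1,y_2)$.
Write $\vv y\sim_{\btheta}\vv y'$ if:
\[
y_j-y_j'\equiv(y_0-y_0')Q\theta_j\pmod N\qquad\forall j\in\{1,2\}.
\]
This is an equivalence relation with $N^2$ classes.
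Define the $Y\times Y$ matrix $\vv X(\bxi)$ by:
\[
X(\bxi)_{\vv y,\vv y'}=\sum_{\btheta:\ \vv y\sim_{\btheta}\vv y'}h_{y_0-y_0',\btheta}(\bxi).
\]
The rows and columns of $\vv S$ and $\vv V$ are indexed by the $c(N/2)^6$ pairs $i=(\vv y,\bomega)$ with $\vv y\in\iin{1..c}\times\iin{1..N/2}^2$ and $\bomega\in\frac{2\pi}P\iin{1..N/2}^4$.
For $i=(\vv y,\bomega)$ and $j=(\vv y',\bomega')$, let:
\begin{align*}
\vv z_i&=(y_0,\ y_1/Q,\ y_2/Q,\ c^5\omega_1,\ c\omega_2,\ c^5\omega_3,\ c\omega_4),\qquad S_{i,j}=f(\vv z_i-\vv z_j),\\
V_{i,j}&=\operatorname{Re}\Bigl(\bigl(\tfrac PN\bigr)^4\sum_{\bxi\in\Xi}X(\bxi)_{\vv y,\vv y'}\,e^{-\ii(\bomega-\bomega')^\top\bxi}\Bigr).
\end{align*}

\emph{The rank.}
Each term in the last sum is the Kronecker product of a submatrix of $\vv X(\bxi)$ with a matrix of rank one.
Taking real parts at most doubles the rank, so $\rank\vv V\le2\sum_{\bxi\in\Xi}\rank\vv X(\bxi)$.

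Let $\Omega$ be the union of the tubes, and let $\Omega_1$ be its part with $|\beta|\ge1-2/c$.
Their areas are at most $2/c+7/c^2\le23/(8c)$ and $7/c^2$ respectively.
Their boundaries are covered by $C2^r$ segments of length at most $2P$.
For either set, $(P/N)^2$ times its number of points in $\frac PN\Z^2$ therefore differs from its area by at most $C2^rP^2/N$.
For $C_1$ large enough, these normalized counts are at most $3/c$ and $8/c^2$.

The matrix $\vv X(\bxi)$ is zero unless both $(\beta_1,\eta_1)$ and $(\beta_2,\eta_2)$ lie in $\Omega$.
If both lie in $\Omega\setminus\Omega_1$, then at most one $\btheta$ contributes by Lemma~\ref{lem:tubes}(a), and $g_\alpha(\bbeta)$ does not depend on $\alpha$.
In this case $\vv X(\bxi)$ is a multiple of the indicator matrix of $\sim_{\btheta}$, and has rank at most $N^2$.
In all other cases its rank is at most $|Y|=cN^2$.
Hence:
\begin{equation}\label{eq:rank}
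\rank\vv V\le2\Bigl(\frac NP\Bigr)^4\Bigl(\frac9{c^2}N^2+2\cdot\frac3c\cdot\frac8{c^2}\,cN^2\Bigr)=\frac{114N^6}{c^2P^4}.
\end{equation}

\emph{The row sums.}
Let $\vv M=\vv S\circ\vv V\circ\vv V$.
Consider indices $i=(\vv y,\bomega)$ and $j=(\vv y',\bomega')$, and put $\alpha=y_0-y_0'$ and $\bkappa=\bomega-\bomega'\in\Lambda$.
Both sides of each congruence defining $\vv y\sim_{\btheta}\vv y'$ have absolute value less than $N/2$.
The relation is therefore equivalent to $\vv y-\vv y'=\alpha(1,Q\theta_1,Q\theta_2)$.
Using \eqref{eq:f}, we obtain three cases.
\begin{itemize}
\item If $\vv y=\vv y'$, then $S_{i,j}=1$ and $V_{i,j}=\operatorname{Re}\tilde h_0(\bkappa)$.
\item If $\vv y-\vv y'=\alpha(1,Q\theta_1,Q\theta_2)$ with $\alpha\ne0$, then $\btheta$ is unique, $S_{i,j}=R_{\alpha,\btheta}(\bkappa)$ and $V_{i,j}=\operatorname{Re}\tilde h_{\alpha,\btheta}(\bkappa)$.
\item Otherwise $V_{i,j}=0$.
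\end{itemize}
By \eqref{eq:discrete}, every diagonal entry of $\vv M$ is at least $1/(64c^4)$ and every row sum is at most $CP^4/c^2$.
Together with \eqref{eq:rank}, this gives:
\[
\tau(\vv M)\ge c\Bigl(\frac N2\Bigr)^6\frac1{Cc^2P^4}\ge\frac cC\rank\vv V .
\]
Finally, $\vv V\ne\vv0$ and $\rank\vv V\le cN^6\le\exp(Cc^{87})$.
\end{proof}

\subsection{The barrier parameter}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $k,d\ge1$ and $n\ge e^{Ck}$, every SOS generalization $\G$ of $K_k$ in $n$ variables and degree $2d$ satisfies:
\[
\nu(\G)=\nu(\G^\ast)\ge\frac L4\Bigl(\frac{\log n}{Ck}\Bigr)^{k/87}.
\]
\end{theorem}

\begin{proof}
Let $c=\lfloor(\log n/(2C_0k))^{1/87}\rfloor$, which is at least $8$ if $C$ is large enough.
Take $\vv S$ and $\vv V$ from Lemma~\ref{lem:matrix}.
The $k$th Kronecker power of $\vv S$ is a slack matrix of $K_k$, since its entries are point evaluations of products of translates of $f$, one in each group of variables.
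The $k$th Kronecker power of $\vv V$ has rank $(\rank\vv V)^k\le\sqrt n\le n/2$.
As $\tau$ is multiplicative, Lemma~\ref{lem:reduction} gives $\nu(\G)\ge(L/4)(c/C_0)^k$.
The result follows once $C\ge(2C_0)^{88}$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $a>0$.
\begin{enumerate}
\item[(a)] There is a proper semialgebraic cone such that for all sufficiently large $n$ and all $d\ge1$, each of its SOS generalizations satisfies $\nu(\G)\ge L(\log n)^a$.
\item[(b)] There are $\varepsilon>0$ and integers $n_k\to\infty$ such that for $n=n_k$ and all $d\ge1$, each SOS generalization of $K_k$ satisfies:
\[
\nu(\G)\ge L\,n^{\varepsilon}(\dim K_k)^a\ge L\,n^{\varepsilon}\,\nu(K_k)^a .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), fix $k>87a$.
For (b), choose an integer $B\ge e^C$ with $(\log B/C)^{1/87}\ge8\binom{41}7^a$, where $C$ is the constant in Theorem~\ref{thm:main}.
With $n_k=B^k$, the theorem gives $\nu(\G)\ge L2^k(\dim K_k)^a$.
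Take $\varepsilon=\log2/\log B$.
\end{proof}

For $d=1$ we have $L=n+1$.
Part (a) then says that for one fixed cone, every tensor product with $\bbS^L_+$ has barrier parameter $\Omega(L(\log L)^a)$.

\section{Oracles for SOS generalizations}\label{sec:oracles}

We now drop the requirement of a small parameter, and ask whether a solver can build any SOS generalization from the oracles it has for $K$.
A \emph{barrier oracle} for $K$ reports whether a query point lies in $K$.
At an interior point it also returns the value and first three derivatives of a fixed LHSCB.
Consider the quadratic polynomial vector:
\begin{equation}
\vv q(\vv x)=(1+\|\vv x\|^2,\ 2\vv x)\in\R[\vv x]_{n,2}^{1+n}.
\end{equation}
By \eqref{eq:sandwich}, a membership check for any SOS generalization must accept if $\vv q\in K_{\min}$ and reject if $\vv q\notin K_{\max}$.
We show that even this is hard.
The proof hides parts of a convex body in random directions, as in the oracle lower bounds of Brieden et al.\ \cite{BGKKLS} and Bhattiprolu et al.\ \cite{BLN}.
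Here both an SOS certificate and a violated constraint must be hidden, and they must also be invisible to the barrier.

\begin{theorem}\label{thm:oracle}
There is an absolute constant $C$ such that the following holds for $n\ge C$ and $d\ge1$.
Suppose a randomized algorithm is given a barrier oracle with parameter at most $Cn(\log n)^2$ for a proper cone $K\subset\R^{1+n}$ with $(1,\vv0)\in\intr K$.
Suppose that, with probability at least $2/3$, it accepts whenever $\vv q\in K_{\min}$ and rejects whenever $\vv q\notin K_{\max}$.
Then it makes at least $\exp(\sqrt n/C)$ queries in the worst case.
\end{theorem}

\begin{proof}
Fix a smooth, even, nonnegative, $1$-Lipschitz function $w$ that vanishes on $[-1/4,1/4]$ and satisfies $w(s)\ge|s|-1/2$.
Let $\lambda=4\log n$ and $\rho=2\sqrt n$.
For $\sigma\in\{-1,0,1\}$, define $\psi_\sigma$ by $\psi_\sigma(0)=\psi_\sigma'(0)=0$ and $\psi_\sigma''=2e^{\sigma\lambda w}$.
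Given an orthonormal basis $\vv u_1,\dots,\vv u_n$ of $\R^n$, let:
\[
\varphi_\sigma(\vv y)=\sum_{i\in\iin{1..n}}\psi_\sigma(\vv u_i^\top\vv y),\qquad B_\sigma=\{\vv y:\varphi_\sigma(\vv y)\le\rho\},
\]
and let $K^\sigma$ be the cone generated by $\{1\}\times B_\sigma$.
By convexity $\psi_\sigma(s)\ge\min\{s^2,|s|/4\}$, so $\|\vv y\|\le\sqrt\rho+4\rho\le5\rho$ on $B_\sigma$.

We first construct the barriers.
Let $F(\vv y)=-\log(\rho-\varphi_\sigma(\vv y))+\lambda^2\|\vv y\|^2$, and let primes denote derivatives in a direction $\vv h$.
Then $|\varphi_\sigma'''|\le\lambda\|\vv h\|\varphi_\sigma''$.
With $a=\varphi_\sigma'/(\rho-\varphi_\sigma)$ and $b=\varphi_\sigma''/(\rho-\varphi_\sigma)$, we have $F''=a^2+b+2\lambda^2\|\vv h\|^2$ and:
\[
|F'''|\le|2a^3+3ab|+\lambda\|\vv h\|b\le3(F'')^{3/2},\qquad(F')^2\le(1+50\lambda^2\rho^2)F''.
\]
So $3F$ is a self-concordant barrier for $B_\sigma$ with parameter $\vartheta=3(1+50\lambda^2\rho^2)$.
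By \cite[Proposition 5.1.4]{NN}, a fixed absolute multiple of $3F(\vv y/y_0)-2\vartheta\log y_0$ is an LHSCB for $K^\sigma$.
Its parameter is at most $Cn(\log n)^2$.

Since $|\psi_{-1}'|\le1+2/\lambda\le2$, the points $(1,\pm\sqrt n\,\vv u_i)$ lie in $K^{-1}$.
Therefore:
\[
\vv q(\vv x)=\frac12\sum_{i\in\iin{1..n}}\sum_{s=\pm1}\bigl(n^{-1/2}+s\,\vv u_i^\top\vv x\bigr)^2\,(1,\ s\sqrt n\,\vv u_i)\ \in\ K^{-1}_{\min}.
\]
On the other hand, $\psi_1(1)\ge\int_{3/4}^12(1-s)e^{\lambda/4}ds=n/16>\rho$ for large $n$.
Hence $\vv q(\vv u_1)=2(1,\vv u_1)\notin K^1$, and $\vv q\notin K^1_{\max}$.

Suppose the algorithm makes at most $J$ queries, and choose the basis uniformly at random.
Fix the algorithm's random choices and run it on $K^0$ for at most $J$ queries.
Neither $K^0$ nor its barrier depends on the basis, so these queries do not either.
A query $(y_0,\vv y)$ with $y_0\le0$ has the same answer for all three cones.
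For $y_0>0$, let $\vv y'$ be the projection of $\vv y/y_0$ onto the ball of radius $2\sqrt\rho$ about the origin.
If $|\vv u_i^\top\vv y'|<1/4$ for all $i$, then the three functions $\varphi_\sigma$ agree near $\vv y'$.
The three answers then agree too: either $\vv y'=\vv y/y_0$, or $\vv y'$ lies outside every $B_\sigma$ and so does $\vv y/y_0$.

By the bound on the measure of spherical caps \cite[Lemma 2.2]{Ball}, this condition fails for a given query with probability at most $2n\exp(-n/(128\rho))=2n\exp(-\sqrt n/256)$.
The outputs on $K^{-1}$ and $K^1$ must differ with probability at least $1/3$.
Hence $J\ge\exp(\sqrt n/256)/(6n)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The SOS generalizations of the PSD, second order and $\ell_1$-norm cones have barrier parameter $L\nu$ and efficient oracles.
Neither property can be obtained from a barrier for the underlying cone alone.
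The parameter can be superlinear in $L$ for every generalization of a fixed semialgebraic cone, and a membership check can need superpolynomially many calls to the cone's oracles.
A solver that supports polynomial conic constraints with these guarantees must therefore use more structure, such as a semidefinite representation or operator concavity.

Our bounds are asymptotic, and we have not optimized the constants or the degree $34$.
For a fixed cone and $d=1$, a gap remains between our lower bounds $L(\log L)^a$ and the general upper bound $\mathcal O(L^2)$.
We do not know whether every fixed cone has an SOS generalization with parameter $L^{1+o(1)}$.

\end{document}
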